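# Regression function estimation with a local cutoff

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the choice of the dimension of a least squares projection estimator when neither the domain nor the regression function is bounded. For a new selection rule, we obtain the oracle inequality of Comte and Genon-Catalot under second moments only, for any design and an unknown noise level. It holds over a larger range of dimensions, which cannot be extended in general. Beyond this range, the same estimator satisfies localized oracle inequalities for all models simultaneously. We also determine the exact minimax rates for the Laguerre and Hermite bases.

**Keywords** Heavy tails · Hermite basis · Laguerre basis · Minimax rate · Model selection · Regression function

## 1 Introduction

Let $(X_i,Y_i)_{1\le i\le n}$ be independent and identically distributed (i.i.d.) pairs such that

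$$Y_i=b(X_i)+\varepsilon_i,\qquad \mathbb E(\varepsilon_i|X_i)=0,\qquad \mathbb E(\varepsilon_i^2|X_i)\le\sigma^2,\qquad \mathbb E\,b^2(X_i)<+\infty. \tag{1}$$

The $X_i$ have an unknown law $\mu$ on a measurable space $\mathcal X$. We wish to estimate $b$ in the norm $\|.\|_\mu$ of $\mathbb L^2(\mu)$, using nested spaces $S_m=\mathrm{span}(\varphi_0,\dots,\varphi_{m-1})$ and a data-driven dimension.

Earlier results fall into two families. The first compares empirical and integral norms on $S_m$. Baraud (2002) did this for design densities bounded from above and below, and Cohen *et al.* (2013) gave a general stability condition for a fixed space. Comte and Genon-Catalot (2020), hereafter CGC, treated model selection on non compact domains. Let $\Psi_m$ be the Gram matrix in $\mathbb L^2(\mu)$ of an $\mathbb L^2(dx)$-orthonormal basis, $\widehat\Psi_m$ its empirical version, $\|.\|_n$ the empirical norm and $\check b_m$ the least squares estimator on $S_m$. CGC select

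$$\check m=\arg\min\Big\{-\|\check b_m\|_n^2+\kappa\sigma^2\frac mn\ :\ m(\|\widehat\Psi_m^{-1}\|_{\rm op}^2\vee1)\le\mathfrak d\frac n{\log n}\Big\}, \tag{2}$$

and their main result (Theorem 2) gives

$$\mathbb E\|\check b_{\check m}-b\|_\mu^2\le C\inf_{m\in\mathcal M_n}\Big(\inf_{t\in S_m}\|b-t\|_\mu^2+\kappa\sigma^2\frac mn\Big)+\frac{C'}n, \tag{3}$$

where $\mathcal M_n=\{m: m(\|\Psi_m^{-1}\|_{\rm op}^2\vee1)\le\mathfrak d n/(4\log n)\}$. They assume that the errors are independent of the design, with known variance and a sixth moment, and that $b\in\mathbb L^4(\mu)$. They also need a bounded design density $f$ and $L(m):=\sup_x\sum_{j<m}\varphi_j^2(x)\le c_\varphi^2m$. The constant $\mathfrak d\le1/(256c_\varphi^2)$ depends on $\|f\|_\infty$. Dussap (2023) extended the method to several covariates. In a model with common noise, Comte and Neubert (2026) dispense with the square on $\|\Psi_m^{-1}\|_{\rm op}$, for the empirical risk and errors with exponential tails.

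The second family assumes nothing on the design: see Forster and Warmuth (2002), Mourtada *et al.* (2021), Yang *et al.* (2023) and the distribution-free part of Tajdini *et al.* (2026). It requires a bounded conditional moment of $Y_1$, hence a bounded $b$, and this bound replaces $\sigma^2$ in the risk. Such results do not contain (3), and we show that in general they are incompatible with an oracle inequality over all stable models.

Our main findings are the following.

- We build an estimator satisfying (3) under (1) alone, with no knowledge of $\sigma$ or $\mu$. The set $\mathcal M_n$ is replaced by the larger set $\{m:K(m)\le n/(120\log n)\}$, where $K(m)\le L(m)\|\Psi_m^{-1}\|_{\rm op}$ is defined in (4). This range is optimal up to the constant.
- The same estimator competes with *every* model $S_m$, stable or not, outside an observable set of expected mass $O(m/n)$. This gives an oracle inequality in $\mathbb L^1(\mu)$ with no stability condition at all.
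- For the Laguerre and Hermite bases and designs with polynomial tails, the minimax rate on bounded balls of the regularity spaces of CGC is $n^{-s/\max(s+1,\nu)}$, with an explicit $\nu$. For exponential and Gaussian designs it is $(\log n)^{-s}$.

Several ingredients are borrowed. Our criterion is of the type of Goldenshluger and Lepski (2011), and it is evaluated on unlabelled points as in Schuurmans and Southey (2002). Adding the query point to the design and using exchangeability follows Forster and Warmuth (2002). Abstaining on some test points is studied by Kalai and Kanade (2021), and Goel *et al.* (2024) remove test points to enforce a spectral bound. Comparing independent replicates is a classical protection against heavy tails (Hsu and Sabato, 2016). Other sources are given where they are used.

Section 2 defines the cutoff and states three inequalities. Section 3 deals with minimax rates. Section 4 contains the selection rule and the main result, Theorem 2. Section 5 concludes, and the proofs are in Section 6.

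## 2 Projection estimators and preliminary results

Throughout, $n\ge40$. The variable $X_0$ has law $\mu$ and is independent of the sample, and $\mathcal F=\sigma(X_0,\dots,X_n)$.

### 2.1 Definition of the projection estimators

The $\varphi_j$ are arbitrary measurable real functions with $\|\varphi_j\|_\mu<+\infty$, and $S_0=\{0\}$. Any nested collection of finite dimensional spaces can be embedded in such a sequence $(S_m)$. Following Cohen *et al.* (2013), we take an $\mathbb L^2(\mu)$-orthonormal basis $(\theta_j)$ of $S_m$ and set

$$K(m)=\operatorname*{ess\,sup}_{x}\sum_j\theta_j^2(x)\in[0,+\infty]. \tag{4}$$

In the setting of CGC, their Lemma 4 gives $m\le K(m)\le L(m)\|\Psi_m^{-1}\|_{\rm op}$. Hence $K(m)\le n/(1024\log n)$ for all $m\in\mathcal M_n$.

Let $N=\lfloor(n+1)/7\rfloor$, so that $N\ge n/8\ge5$. Fix disjoint subsets $I_0,I_1,I_2,I_3$ of $\{1,\dots,n\}$ with $|I_0|=N-1$ and $|I_1|=|I_2|=|I_3|=2N$. For $p=1,2,3$, let $\hat b_m^{(p)}$ be the minimizer of $\sum_{i\in I_p}(Y_i-t(X_i))^2$ over $t\in S_m$ whose coefficient vector has least norm. We write $\hat b_m=\hat b_m^{(1)}$.

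### 2.2 The local cutoff

Rule (2) discards an unstable model entirely. We discard it only at the points where it cannot be trusted. For $\mathbf z=(z_1,\dots,z_N)\in\mathcal X^N$, consider the compact convex set

$$\mathcal W_m=\Big\{w\in[0,1]^N:\ \sum_{l=1}^Nw_lt^2(z_l)\le2\sum_{i\in I_p}t^2(X_i)\ \text{ for all }t\in S_m,\ p=1,2,3\Big\}. \tag{5}$$

Let $w^{(m)}$ be the Euclidean projection of $\mathbf 1=(1,\dots,1)$ on $\mathcal W_m$; it solves a semidefinite program. Define

$$\widehat M=\max\{m\le n:\mathbf 1\in\mathcal W_m\},\qquad \widehat{\mathcal M}=\{0,\widehat M\}\cup\{2^j: j\ge0,\ 2^j<2n\}.$$

For $0\le m\le\max\widehat{\mathcal M}$, let $\bar m$ be the smallest element of $\widehat{\mathcal M}$ with $\bar m\ge m$, so that $\bar m\le2m$. Set

$$G_m=\big\{l:\ w_l^{(m')}\ge1/2\text{ for all }m'\in\widehat{\mathcal M},\ m'\le\bar m\big\},\qquad |u|_m^2=\sum_{l\in G_m}u_l^2, \tag{6}$$

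where a function $t$ is identified with the vector $(t(z_l))_l$. The sets $G_m$ decrease with $m$, and $G_m=\{1,\dots,N\}$ for $m\le\widehat M$. By construction,

$$|t|_m^2\le4\sum_{i\in I_p}t^2(X_i)\qquad\text{for }m\in\widehat{\mathcal M},\ t\in S_m,\ p=1,2,3. \tag{7}$$

For $m\in\widehat{\mathcal M}$, let $H_m^{(p)}$ be the linear map sending $(Y_i)_{i\in I_p}$ to $(\hat b_m^{(p)}(z_l))_{l\in G_m}$. Its rank is at most $m$. The fitted values on $I_p$ are an orthogonal projection of the responses. So (7) shows that $\|H_m^{(p)}\|_{\rm op}\le2$ and that $H_m^{(p)}$ reproduces every $t\in S_m$ on $G_m$. With $\xi_m^{(p)}=H_m^{(p)}(\varepsilon_i)_{i\in I_p}$, we get

$$|\hat b_m^{(p)}-t-\xi_m^{(p)}|_m^2\le4\sum_{i\in I_p}(b-t)^2(X_i)\qquad\text{for }m\in\widehat{\mathcal M},\ t\in S_m. \tag{8}$$

### 2.3 Useful inequalities

We call $\mathbf z$ a *test family* if it consists of $N$ of the variables $X_0,\dots,X_n$, with fixed distinct indices. The main example is $\mathbf Z=(X_0,(X_i)_{i\in I_0})$. Whatever the design, few points are discarded.

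**Proposition 1** *For $\mathbf z=\mathbf Z$ and $0\le m\le n$, we have $\mathbb E(N-|G_m|)\le240\,m$.*

For a stable model, with high probability no point is discarded.

**Proposition 2** *For any test family, $1\le m\le n$ and $0\le i\le n$, almost surely*
$$\mathbb P(\widehat M<m\,|\,X_i)\le4m\,e^{-n/(60K(m))}.$$

The next inequality replaces the concentration bounds that require higher moments. Fix $\tau\ge0$ and set
$$\mathfrak r_n=\sigma^2\min\{\sigma^2/\tau^2,\sqrt{\log n}\},$$
where $\sigma^2/\tau^2=+\infty$ if $\tau=0$.

**Proposition 3** *For any test family, let*
$$\delta_m=\max_{p=2,3}|\xi_m^{(1)}-\xi_m^{(p)}|_m,\qquad \zeta=\max_{m\in\widehat{\mathcal M}}\big(|\xi_m^{(1)}|_m-2\delta_m-\tau m^{1/4}\big)_+.$$
*Then $\mathbb E(|\xi_m^{(p)}|_m^2\,|\,\mathcal F)\le4\sigma^2m$ for $m\in\widehat{\mathcal M}$, and $\mathbb E(\zeta^2|\mathcal F)\le1280\,\mathfrak r_n$.*

## 3 Rates and optimality

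For $s,R>0$, we use the regularity spaces of CGC, with an added bound on the norm:

$$W_\mu^s(R)=\Big\{h:\ \|h\|_\mu^2\le R,\ \ \inf_{t\in S_m}\|h-t\|_\mu^2\le Rm^{-s}\text{ for all }m\ge1\Big\}.$$

In this section the errors are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and are independent of the design. The infimum $\inf_T$ runs over all estimators, which may depend on $\mu$.

### 3.1 A lower bound for any design

Pathak *et al.* (2024) give a variational formula for the minimax risk over ellipsoids with random design. The following explicit bound is in the same spirit.

**Proposition 4** *Let $E\subset\mathbb L^2(\mu)$ have dimension $d$. Let $B\subset\mathcal X$ satisfy $n\mu(B)\le d/2$ and $\int_{B^c}t^2d\mu\le\eta\|t\|_\mu^2$ for all $t\in E$. Then, for $\rho>0$,*
$$\inf_T\sup_{b\in E,\ \|b\|_\mu\le\rho}\mathbb E\|T-b\|_\mu^2\ge\frac14\Big(\frac{n\eta}{d\sigma^2}+\frac{\pi^2}{\rho^2}\Big)^{-1}.$$

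Take $B=\emptyset$, $\eta=1$, $E=S_d$, $d=\lceil n^{1/(s+1)}\rceil$ and $\rho^2=Rd^{-s}$. This gives the lower bound $cn^{-s/(s+1)}$ on $W^s_\mu(R)$ whenever the $\varphi_j$ are linearly independent in $\mathbb L^2(\mu)$. Other sets $B$ can give larger bounds.

### 3.2 The Laguerre and Hermite bases

Let $\gamma=1$ for the Laguerre functions $(\ell_j)$ on $\mathcal X=\mathbb R^+$, and $\gamma=2$ for the Hermite functions $(h_j)$ on $\mathcal X=\mathbb R$. Both are normalized as in CGC, so that
$$S_m=\{P\omega:\ P\text{ polynomial},\ \deg P<m\},\qquad\omega(x)=e^{-|x|^\gamma/\gamma}.$$
We consider design densities $f$ of two kinds, with positive constants $c_1,c_2,a_1,a_2$.

**(P)** $c_1\le(1+|x|^\gamma)^kf(x)\le c_2$ on $\mathcal X$, where $\gamma k>1$. We set $\nu=k+1-1/\gamma>1$.

**(E)** $c_1e^{-a_1|x|^\gamma}\le f(x)\le c_2e^{-a_2|x|^\gamma}$ on $\mathcal X$.

**Proposition 5** *There are constants $C,\delta>0$, depending only on $f$, with the following properties.*

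(i) *For $m\ge1$, $K(m)\le Cm^\nu$ under* **(P)**, *and $K(m)\le e^{Cm}$ under* **(E)**.

(ii) *In both cases, for $d\ge1$, every $t$ in $E_d=\{x^dP\omega:\deg P<d\}\subset S_{2d}$ satisfies*
$$\int_{|x|\le\delta d^{1/\gamma}}t^2d\mu\le e^{-d}\|t\|_\mu^2.$$

**Theorem 1** *As $n\to+\infty$, with constants depending on $f,s,R,\sigma$,*
$$\inf_T\sup_{b\in W_\mu^s(R)}\mathbb E\|T-b\|_\mu^2\asymp\begin{cases}n^{-s/\max(s+1,\nu)}&\text{under }\mathbf{(P)},\\ (\log n)^{-s}&\text{under }\mathbf{(E)}.\end{cases}$$

Thus the inverse problem identified by CGC affects every estimator. Under **(P)**, the rate $n^{-s/(s+1)}$ is attainable if and only if $s\ge k-1$ in the Laguerre case, or $s\ge k-1/2$ in the Hermite case. The rate $n^{-s/((s\vee k)+1)}$ of their Proposition 6 is therefore not minimax on $W_\mu^s(R)$ when $s<k$.

## 4 Adaptive procedure

### 4.1 The selection rule

Fix $\mathbf z\in\mathcal X^N$. For $m\in\widehat{\mathcal M}$, set

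$$\begin{aligned}\mathrm{pen}(m)&=2\max_{p=2,3}|\hat b_m-\hat b_m^{(p)}|_m+\tau m^{1/4},\\ \Gamma(m)&=\mathrm{pen}(m)+\max_{m'\in\widehat{\mathcal M},\,m'\ge m}\big(|\hat b_m-\hat b_{m'}|_{m'}-\mathrm{pen}(m')\big)_+.\end{aligned} \tag{9}$$

Minimizing $\Gamma$ would be useless, because a large model is assessed on few points only. Instead, we record the dimensions at which $\Gamma$ is halved. Let $m_0=0$ and, as long as the set below is nonempty,
$$m_{r+1}=\min\{m\in\widehat{\mathcal M}:\ m>m_r,\ \Gamma(m)<\Gamma(m_r)/2\}.$$
At each point, we use the last recorded model that is valid there:

$$v_l=\hat b_{\hat m_l}(z_l),\qquad \hat m_l=\max\{m_r:\ l\in G_{m_r}\}. \tag{10}$$

Finally, for $x\in\mathcal X$, we run this construction with $\mathbf z=(x,(X_i)_{i\in I_0})$ and set
$$\tilde b(x)=v_1,\qquad\widehat A_m=\{x\in\mathcal X:\ 1\in G_m\}.$$
So $\tilde b(x)$ is a least squares estimator whose dimension depends on $x$. The sets $\mathcal X=\widehat A_0\supset\widehat A_1\supset\cdots$ depend on the design points only. The only parameter of the procedure is $\tau$.

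### 4.2 Risk bounds

Write
$$\mathcal R_n(m)=\inf_{t\in S_m}\|b-t\|_\mu^2+V_n(m),\qquad V_n(m)=\frac{\sigma^2m+\tau^2\sqrt m+\mathfrak r_n}n.$$

**Theorem 2** *There is a numerical constant $C$ such that, under (1), for any $\mu$, any $(\varphi_j)$ and any $\tau\ge0$,*

$$\mathbb E\|\tilde b-b\|_\mu^2\le C\inf_{0\le m\le n}\Big\{\mathcal R_n(m)+\|b\|_\mu^2\,m\,e^{-n/(60K(m))}\Big\}. \tag{11}$$

*Moreover, for every $0\le m\le n$,*

$$\mathbb E\int_{\widehat A_m}(\tilde b-b)^2d\mu\le C\,\mathcal R_n(m),\qquad\mathbb E\,\mu(\mathcal X\setminus\widehat A_m)\le C\frac mn, \tag{12}$$

*and consequently*

$$\Big(\mathbb E\int_{\mathcal X}|\tilde b-b|\,d\mu\Big)^2\le C\inf_{0\le m\le n}\Big\{\mathcal R_n(m)+\|b\|_\mu^2\frac mn\Big\}. \tag{13}$$

If $\sigma$ is known, as in (2), take $\tau=\sigma$. Then $V_n(m)\le3\sigma^2m/n$ for $m\ge1$, and (11) gives

$$\mathbb E\|\tilde b-b\|_\mu^2\le C\inf_{\substack{1\le m\le n\\ K(m)\le n/(120\log n)}}\Big(\inf_{t\in S_m}\|b-t\|_\mu^2+3\sigma^2\frac mn\Big)+C\frac{\|b\|_\mu^2}n. \tag{14}$$

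If $\sigma>0$ is unknown, take $\tau=1$. Since $\sqrt m\le\sigma^2m+\sigma^{-2}$, (14) still holds with $\|b\|_\mu^2+\sigma^4+\sigma^{-2}$ in place of $\|b\|_\mu^2$. The choice $\tau=0$ gives a scale equivariant estimator, with $V_n(m)=\sigma^2(m+\sqrt{\log n})/n$.

The range in (14) contains $\mathcal M_n$. We thus recover the bound (3) without the conditions on $\mathbb E\varepsilon_1^6$, $\mathbb Eb^4(X_1)$, $f$ and $L(m)$, and we allow heteroskedastic errors. If the $\varphi_j$ vanish outside a set $A$, as in CGC, the procedure ignores the responses observed outside $A$, so the theorem applies to $b\mathbf 1_A$.

For one given $m$, a bound like (12) can be derived from the classical leave-one-out identities. The point here is that a single estimator satisfies it for all $m$, including $m=0$. This is what yields (13), which has no exceptional set.

**Remark 1** CGC also bound the empirical risk. To do the same, cover $X_1,\dots,X_n$ by at most eight test families, and fit each $X_i$ by its value (10) in the first family containing it. By (21) below, the mean empirical risk of these fitted values also satisfies (11).

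**Corollary 1** *Fix $\tau\ge0$. For the Laguerre or Hermite basis, uniformly over $b\in W_\mu^s(R)$ and over errors satisfying (1),*
$$\mathbb E\|\tilde b-b\|_\mu^2\lesssim\begin{cases}n^{-s/(s+1)}&\text{under }\mathbf{(P)},\ s>\nu-1,\\ (n/\log n)^{-s/\nu}&\text{under }\mathbf{(P)},\ s\le\nu-1,\\ (\log n)^{-s}&\text{under }\mathbf{(E)}.\end{cases}$$
*For any basis and any design, $(\mathbb E\int|\tilde b-b|\,d\mu)^2\lesssim n^{-s/(s+1)}$ on $W^s_\mu(R)$.*

The three cases follow from (11) and Proposition 5(i), taking $m$ to be the integer part of $n^{1/(s+1)}$, $c(n/\log n)^{1/\nu}$ and $c\log n$ respectively, with $c$ small. The last claim follows from (13).

By Theorem 1, $\tilde b$ is minimax in the first and third cases, and minimax up to a logarithmic factor in the second. In comparison, (3) and the bound $\|\Psi_m^{-1}\|_{\rm op}\lesssim m^k$ of CGC give the rate $n^{-s/(s+1)}$ for $s>2k$.

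### 4.3 What cannot be improved

The first three statements below rest on unobserved cells, a standard device (see e.g. Mourtada *et al.*, 2021).

**Proposition 6** *Let $\mu$ be uniform on $[0,1]$, let the errors be independent of the design, and let $T$ be any estimator.*

(i) *Let $K\ge2$ and $\varphi_0=\mathbf 1_{[0,1/K]}$, so that $K(1)=K$. For all $\rho>0$,*
$$\sup_{b\in S_1,\ \|b\|_\mu=\rho}\mathbb E\|T-b\|_\mu^2\ge\rho^2e^{-2n/K}.$$

(ii) *Let $\varphi_j=\mathbf 1_{[j/n,(j+1)/n)}$, $m\le n$, and let $\widehat A$ be any data-driven set. If $\sup_{b\in S_m}\mathbb E\int_{\widehat A}(T-b)^2d\mu<+\infty$, then $\sup_{b\in S_m}\mathbb E\mu(\widehat A^c)\ge m/(4n)$.*

(iii) *Let $\varphi_0=1+n^{1/4}\mathbf 1_{[0,1/n]}$ and $\varphi_1=1$. The risks of $T$ at $b=\varphi_0$ and at $b=\varphi_1$ add up to at least $1/(8\sqrt n)$.*

(iv) *Consider dyadic histograms, $b=0$, $\kappa\ge1$ and $\mathfrak d=1/256$. For each large $n$, there is a centered error law with variance $1$ for which rule (2) has risk at least $c/\log n$, where $c>0$ is numerical.*

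By (i) with $\rho\to+\infty$, an inequality such as (14) is impossible in general once $K(m)>3n/\log n$ and $n$ is large. By (ii), the order $m/n$ in (12) is optimal.

In (iii) we have $K(1)\le4\sqrt n$. Any estimator satisfying (14) therefore has risk at least of order $n^{-1/2}$ at the constant function $1\in S_2$. So it cannot also satisfy a design-free inequality with variance term $(\sigma^2+\|b\|_\infty^2)m/n$, and $\widehat A_m$ cannot be replaced by $\mathcal X$ in (12) even for bounded $b$.

Finally, (iv) shows that rule (2) does not satisfy (14) under (1), so a different estimator is needed.

## 5 Concluding remarks

Second moments suffice for adaptive projection estimation on any domain, as long as $K(m)\lesssim n/\log n$. Beyond this range, the quadratic risk may deteriorate for every estimator. The deterioration is confined to an observable set of small mass, and it costs only $\|b\|_\mu^2m/n$ in the squared $\mathbb L^1(\mu)$-risk.

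The results have limits. Our numerical constants are large, and we make no claim about practical performance. The estimator need not belong to a single $S_m$, and each evaluation requires $O(\log n)$ semidefinite programs. Nestedness is essential to the proof. Lastly, for $s\le\nu-1$, the estimator attaining the rate of Theorem 1 uses $f$. We do not know whether the logarithm in Corollary 1 can be removed for $\tilde b$.

## 6 Proofs

### 6.1 Proof of Proposition 1

The following lemma adapts the barrier method of Batson *et al.* (2012), in the randomized form of Cohen, Musco and Pachocki (2020). It needs no moment condition.

**Lemma 1** *Let $U_l,U_l^*,Z_l$, $1\le l\le N$, be $3N$ i.i.d. vectors of $\mathbb R^m$. There is a random set $F\subset\{1,\dots,N\}$ such that $\mathbb E(N-|F|)\le5m$ and*
$$\sum_{l\in F}Z_lZ_l^\top\preceq2\sum_{l=1}^N(U_lU_l^\top+U_l^*U_l^{*\top}).$$

**Proof of Lemma 1.** We condition on $\mathbf U=(U_1,\dots,U_N)$ and regard all matrices as operators on $E=\mathrm{span}(\mathbf U)$. For $M$ positive definite on $E$, let $q_M(u)=u^\top M^{-1}u$ if $u\in E$, and $q_M(u)=+\infty$ otherwise.

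Start from $M_0=2\sum_lU_lU_l^\top$. Given $M=M_{l-1}$, set
$$u=U_l^*\mathbf 1_{q_M(U_l^*)\le1/8},\qquad z=Z_l\mathbf 1_{q_M(Z_l)\le1/8},\qquad M_l=M+2uu^\top-zz^\top.$$
Since $zz^\top\preceq M/8$, the matrix $M_l$ is the average of the positive definite matrices $M+4uu^\top$ and $M-2zz^\top$. Matrix convexity of the inverse and the Sherman–Morrison formula give
$$\begin{aligned}M_l^{-1}&\preceq M^{-1}-\frac{2M^{-1}uu^\top M^{-1}}{1+4q_M(u)}+\frac{M^{-1}zz^\top M^{-1}}{1-2q_M(z)}\\&\preceq M^{-1}+\frac43M^{-1}(zz^\top-uu^\top)M^{-1}.\end{aligned}$$
Given the past, $u$ and $z$ are bounded and have the same law. Hence $\mathbb E(M_l^{-1}|\mathbf U)\preceq M_0^{-1}$ for all $l$.

Let $F=\{l:q_{M_{l-1}}(Z_l)\le1/8\}$. The matrix inequality of the lemma follows from $M_N\succeq0$. Put $Q_l=2q_{M_0}(Z_l)$. Given $\mathbf U$, the vector $Z_l$ is independent of $M_{l-1}$, so Markov's inequality yields
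$$\mathbb P(l\notin F\,|\,\mathbf U,Z_l)\le\min(1,4Q_l)\le\frac{5Q_l}{1+Q_l},$$
with the convention $\infty/\infty=1$.

Consider the matrix with rows $U_1^\top,\dots,U_N^\top,Z_l^\top$ and the orthogonal projector on its column space. The last diagonal entry of this projector is $Q_l/(1+Q_l)$. Its trace is at most $m$ and the rows are exchangeable, so this entry has mean at most $m/(N+1)$. Summing over $l$ proves the lemma. □

Apply Lemma 1 to the vectors $(\varphi_j(.))_{j<m'}$, evaluated on the group $I_p$ and on $\mathbf Z$, for $p=1,2,3$. The indicator of the intersection of the three sets $F$ belongs to $\mathcal W_{m'}$. Therefore $\mathbb E\|\mathbf 1-w^{(m')}\|^2\le15m'$, and $\mathbb E\,\#\{l:w_l^{(m')}<1/2\}\le60m'$.

The levels $0$ and $\widehat M$ discard nothing. The other levels in (6) are powers of two not exceeding $2m$, and all such powers sum to at most $4m$. □

### 6.2 Proof of Proposition 2

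Let $K=K(m)$. The result is trivial if $K=0$. It is also trivial if $K>N/4$, since then $n/K<32$ and the bound exceeds $1$. So assume $0<K\le N/4$. Almost surely, the elements of $S_m$ with zero norm all vanish at $X_0,\dots,X_n$.

Let $\boldsymbol\theta=(\theta_j)_j$, and let $\Sigma$ be a sum of $r$ independent copies of $\boldsymbol\theta(X_0)\boldsymbol\theta(X_0)^\top$. The matrix Chernoff bounds (Tropp, 2012, Theorem 1.1) imply, for $0\le\delta\le1$,
$$\mathbb P\big(\lambda_{\min}(\Sigma)\le(1-\delta)r\big)\le me^{-\delta^2r/(2K)},\qquad\mathbb P\big(\lambda_{\max}(\Sigma)\ge(1+\delta)r\big)\le me^{-\delta^2r/(3K)}.$$

Remove one point from each of $I_1,I_2,I_3$ and $\mathbf z$, choosing $X_i$ whenever it is present. The remaining points are independent of $X_i$. For each $I_p$, use the first bound with $r=2N-1$ and $\delta=4/9$. For $\mathbf z$, use the second with $r=N-1$ and $\delta=3/4$. As $N\ge5$, each exponent is at least $N/(7K)\ge n/(60K)$ in absolute value.

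Outside the four exceptional events, all $t\in S_m$ and all $p$ satisfy
$$\sum_lt^2(z_l)\le\Big(\frac{7N}4+K\Big)\|t\|_\mu^2\le2N\|t\|_\mu^2\le2\sum_{j\in I_p}t^2(X_j).$$
Thus $\mathbf 1\in\mathcal W_m$, and so $\widehat M\ge m$. □

### 6.3 Proof of Proposition 3

We may assume $\sigma>0$, and we work conditionally on $\mathcal F$. The vectors $\xi_m^{(p)}$, $p=1,2,3$, are independent and centered. Their covariance matrices have rank at most $m$ and norm at most $4\sigma^2$. This gives the first claim.

Put $A_m=|\xi_m^{(1)}|_m$ and, when $A_m>0$, $u=\xi_m^{(1)}/A_m$. If $A_m>2\delta_m$, then $\langle\xi_m^{(p)},u\rangle>A_m/2$ for both $p=2$ and $p=3$. By independence and Chebyshev's inequality,
$$\mathbb P(A_m>2\delta_m\,|\,\mathcal F,\xi_m^{(1)})\le(16\sigma^2/A_m^2)^2.$$
For any $y>0$,
$$\zeta^2\le y^2+\sum_{m\in\widehat{\mathcal M}\setminus\{0\}}A_m^2\,\mathbf 1\{A_m>\max(2\delta_m,\,y,\,\tau m^{1/4})\}.$$
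Therefore
$$\mathbb E(\zeta^2|\mathcal F)\le y^2+\sum_{m\in\widehat{\mathcal M}\setminus\{0\}}\frac{256\,\sigma^4}{y^2\vee\tau^2\sqrt m}.$$
The sum has at most $\log_2n+3\le3\log n$ terms. Taking $y^2=\sigma^2\sqrt{\log n}$ gives the bound $769\sigma^2\sqrt{\log n}$. If $\tau>0$, letting $y\to0$ and using $\sum m^{-1/2}\le1+\sum_{j\ge0}2^{-j/2}\le5$ gives the bound $1280\sigma^4/\tau^2$. □

### 6.4 Proof of Proposition 4

Let $(\theta_j)$ be an orthonormal basis of $E$ and $a=\rho/\sqrt d$. Draw the coordinates of $b$ independently, with density $a^{-1}\cos^2(\pi u/(2a))$ on $[-a,a]$. This density has Fisher information $\pi^2/a^2$, and $\|b\|_\mu\le\rho$.

Condition on the design. For a unit vector $e\in E$, the van Trees inequality in the direction $e$ (Gill and Levit, 1995) reads
$$\mathbb E(\langle T-b,e\rangle_\mu^2\,|\,\mathcal F)\ge\Big(\sigma^{-2}\sum_{i=1}^ne^2(X_i)+\pi^2d/\rho^2\Big)^{-1}.$$
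The elements of $E$ that vanish at all the $X_i\in B$ form a subspace of dimension $D\ge d-\#\{1\le i\le n:X_i\in B\}$. Sum over an orthonormal basis of this subspace and apply the Cauchy–Schwarz inequality. We obtain $\mathbb E(\|T-b\|_\mu^2|\mathcal F)\ge D^2/Q$, where
$$Q=\sigma^{-2}\sum_{i=1}^n\mathbf 1_{X_i\notin B}\sum_j\theta_j^2(X_i)+\pi^2d^2/\rho^2.$$
Finally, $\mathbb E(D^2/Q)\ge(\mathbb ED)^2/\mathbb EQ$, with $\mathbb ED\ge d/2$ and $\mathbb EQ\le n\eta d/\sigma^2+\pi^2d^2/\rho^2$. □

### 6.5 Proof of Proposition 5

Here $\|.\|$ is the norm of $\mathbb L^2(\mathcal X,dx)$, and constants may depend on $f$.

• *Bound on $K(m)$ under* **(P)**. The classical recurrences (Szegö, 1975, Chapter V) give
$$2x\ell_j=-(j+1)\ell_{j+1}+(2j+1)\ell_j-j\ell_{j-1},\qquad 2x\ell_j'=(j+1)\ell_{j+1}-\ell_j-j\ell_{j-1},$$
$$\sqrt2\,xh_j=\sqrt j\,h_{j-1}+\sqrt{j+1}\,h_{j+1},\qquad\sqrt2\,h_j'=\sqrt j\,h_{j-1}-\sqrt{j+1}\,h_{j+1}.$$
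So, for $t\in S_m$, we have $xt\in S_{m+1}$, $\|xt\|\le2m^{1/\gamma}\|t\|$ and $\|xt'\|\le4m\|t\|$. By iteration and Hölder's inequality, $\||x|^qt\|\le C_qm^{q/\gamma}\|t\|$ for every real $q\ge0$.

Take $q=\gamma k-1>0$ and integrate the derivative of $|y|^{q+1}t^2(y)$ between $0$ and $x$. This gives
$$|x|^{\gamma k}t^2(x)\le(q+1)\||y|^{q/2}t\|^2+2\||y|^qt\|\,\|yt'\|\le Cm^{q/\gamma+1}\|t\|^2,$$
and $q/\gamma+1=\nu$. The basis functions are bounded by $\sqrt2$, so we also have $t^2\le2m\|t\|^2$. Hence

$$(1+|x|^\gamma)^kt^2(x)\le Cm^\nu\|t\|^2\qquad\text{for }t\in S_m,\ x\in\mathcal X. \tag{15}$$

Now fix $x$, and put $\alpha=1+|x|^\gamma$ and $\lambda=(1+1/\alpha)^{1/\gamma}\in[1,2]$. The function $u(y)=t(y)e^{-|y|^\gamma/(\gamma\alpha)}$ equals $t^*(\lambda y)$ for some $t^*\in S_m$. Applying (15) to $t^*$ at the point $\lambda x$, we get
$$e^{-2}\alpha^kt^2(x)\le\alpha^ku^2(x)\le Cm^\nu\|u\|^2\le Cm^\nu\int t^2(y)e^{-|y|^\gamma/\alpha}dy.$$
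Moreover, $e^{-|y|^\gamma/\alpha}\le C(1+|y|^\gamma/\alpha)^{-k}\le C\alpha^kf(y)$. Thus $t^2(x)\le Cm^\nu\|t\|_\mu^2$, which means $K(m)\le Cm^\nu$.

• *A growth inequality.* Let $\deg P<d$ and $a=d^{1/\gamma}$. The Legendre polynomial of degree $j$ is bounded in absolute value by $(1+2|y|)^j$ on $\mathbb R$. Expanding $P$ in the Legendre basis of $[a,2a]$ and using the Cauchy–Schwarz inequality gives
$$P^2(x)\le\frac{d^2}a\Big(7+\frac{4|x|}a\Big)^{2d}\int_a^{2a}P^2(y)\,dy.$$
Under **(P)** or **(E)**, we have $\omega^2f\ge e^{-Cd}$ on $[a,2a]$. So, for some $C_1$ and all $x$,

$$P^2(x)\le e^{C_1d}\Big(7+\frac{4|x|}a\Big)^{2d}\int_a^{2a}P^2\omega^2d\mu. \tag{16}$$

• *Bound on $K(m)$ under* **(E)**. Take $d=m$, $t=P\omega$ and $y=|x|/a$. Then (16) gives
$$t^2(x)\le e^{C_1m}\big[(7+4y)e^{-y^\gamma/\gamma}\big]^{2m}\|t\|_\mu^2\le e^{Cm}\|t\|_\mu^2.$$

• *Proof of* (ii). Write $t=(x/a)^dP\omega$, so that $t^2\ge P^2\omega^2$ on $[a,2a]$. For $|x|\le\delta a$ with $\delta\le1$, (16) gives
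$$t^2(x)\le\delta^{2d}P^2(x)\le(121e^{C_1}\delta^2)^d\|t\|_\mu^2.$$
It remains to choose $\delta$ such that $121e^{C_1}\delta^2\le e^{-1}$. □

### 6.6 Proof of Theorem 1

• *Lower bounds.* The bound $cn^{-s/(s+1)}$ was obtained in Section 3.1. For the others, we apply Proposition 4 with
$$E=E_d,\qquad B=\{|x|>\delta d^{1/\gamma}\},\qquad\eta=e^{-d},\qquad\rho^2=R(2d)^{-s}.$$
Since $E_d\subset S_{2d}$, its ball of radius $\rho$ lies in $W_\mu^s(R)$.

Under **(P)** we have $\mu(B)\le Cd^{1-\nu}$, and we take $d=\lceil C_2n^{1/\nu}\rceil$. Under **(E)** we have $\mu(B)\le Ce^{-cd}$, and we take $d=\lceil C_2\log n\rceil$. For $C_2$ and then $n$ large, $n\mu(B)\le d/2$ and $n\eta\le1$. The minimax risk is therefore at least $cd^{-s}$.

• *Upper bounds.* We use a noisy version of the multilevel method of Krieg (2019). Let $(\theta_l)$ be the Gram–Schmidt orthonormalization of the basis in $\mathbb L^2(\mu)$. Let $2^J$ be the largest power of two below $cn^{1/\max(s+1,\nu)}$ under **(P)**, or below $c\log n$ under **(E)**.

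For $n$ large, take disjoint blocks $B_0,\dots,B_J$ of observations, of sizes $n_j=\lfloor n2^{j-J-1}\rfloor\ge n2^{j-J-2}$. If $c$ is small and $n$ is large, Proposition 5(i) gives $K(2^j)/n_j\le2^{-s-1}$ for all $j\le J$. Set $u_{-1}=0$ and
$$u_j=u_{j-1}+\sum_{l<2^j}\Big(\frac1{n_j}\sum_{i\in B_j}(Y_i-u_{j-1}(X_i))\theta_l(X_i)\Big)\theta_l.$$
Given the previous blocks, the mean of $u_j$ is the projection of $b$ on $S_{2^j}$. Its total variance is at most $(K(2^j)\|b-u_{j-1}\|_\mu^2+\sigma^22^j)/n_j$. Thus $e_j=\mathbb E\|u_j-b\|_\mu^2$ satisfies $e_{-1}\le R$ and
$$e_j\le R2^{-js}+2^{-s-1}e_{j-1}+4\sigma^22^J/n.$$
By induction, $e_j\le2R2^{-js}+8\sigma^22^J/n$. Taking $j=J$ gives the announced rates. □

### 6.7 Proof of Theorem 2

The proof relies on two lemmas. The first is deterministic.

**Lemma 2** *For every $\mathbf z$ and every $m\in\widehat{\mathcal M}$, we have $|v-\hat b_m|_m\le9\,\Gamma(m)$.*

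**Lemma 3** *There is a numerical constant $C$ such that, for any test family, $0\le m\le n$ and $t\in S_m$,*

$$\mathbb E(|v-b|_m^2\,|\,\mathcal F)\le C\Big(\sum_{i=0}^n(b-t)^2(X_i)+nV_n(m)\Big). \tag{17}$$

**Proof of Lemma 2.** By (9), for $m\le m'$ in $\widehat{\mathcal M}$,

$$|\hat b_m-\hat b_{m'}|_{m'}\le\Gamma(m)+\mathrm{pen}(m')\le\Gamma(m)+\Gamma(m'). \tag{18}$$

Let $r$ be the largest index with $m_r\le m$. By the definition of the sequence, $\Gamma(m_r)\le2\Gamma(m)$, and $\Gamma(m_q)\le2^{r-q}\Gamma(m_r)$ for $q\ge r$. The sets $G_{m_q}$ decrease and $G_m\subset G_{m_r}$. So, on $G_m$, definition (10) can be written as
$$v=\hat b_{m_r}+\sum_{q>r}(\hat b_{m_q}-\hat b_{m_{q-1}})\mathbf 1_{G_{m_q}}.$$
Using (18) for each term, we get
$$|v-\hat b_m|_m\le\Gamma(m)+\Gamma(m_r)+\sum_{q>r}\big(\Gamma(m_q)+\Gamma(m_{q-1})\big)\le\Gamma(m)+4\Gamma(m_r)\le9\Gamma(m).\quad\square$$

**Proof of Lemma 3.** The index $\bar m$ is $\mathcal F$-measurable, and we have $G_m=G_{\bar m}$, $S_m\subset S_{\bar m}$ and $V_n(\bar m)\le2V_n(m)$. We may therefore assume $m\in\widehat{\mathcal M}$. Set
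$$\beta^2=4\sum_{i=0}^n(b-t)^2(X_i),\qquad\Xi=\max_{p=1,2,3}|\xi_m^{(p)}|_m.$$
Let $m'\in\widehat{\mathcal M}$ with $m'\ge m$. Then $t\in S_{m'}$, and (8) gives $|\hat b_{m'}^{(p)}-t-\xi_{m'}^{(p)}|_{m'}\le\beta$ for each $p$. It follows that

$$|\mathrm{pen}(m')-2\delta_{m'}-\tau(m')^{1/4}|\le4\beta. \tag{19}$$

By the definition of $\zeta$, we deduce

$$|\hat b_{m'}-t|_{m'}\le\beta+\zeta+2\delta_{m'}+\tau(m')^{1/4}\le5\beta+\zeta+\mathrm{pen}(m'). \tag{20}$$

We also have $|\hat b_m-t|_{m'}\le|\hat b_m-t|_m\le\beta+\Xi$. Together with (20), this bounds the maximum over $m'$ in (9) by $6\beta+\Xi+\zeta$. Next, (19) gives $\mathrm{pen}(m)\le4\beta+4\Xi+\tau m^{1/4}$. Hence
$$\Gamma(m)\le10\beta+5\Xi+\zeta+\tau m^{1/4}.$$
Since $|t-b|_m\le\beta$, Lemma 2 yields
$$|v-b|_m\le9\Gamma(m)+|\hat b_m-t|_m+|t-b|_m\le92\beta+46\Xi+9\zeta+9\tau m^{1/4}.$$
We square this and apply Proposition 3, which gives $\mathbb E(\Xi^2|\mathcal F)\le12\sigma^2m$ and $\mathbb E(\zeta^2|\mathcal F)\le1280\,\mathfrak r_n$. □

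**Proof of (12).** Take $\mathbf z=\mathbf Z$. Its coordinates are i.i.d. and independent of the observations in $I_1\cup I_2\cup I_3$. Permuting them permutes each $w^{(m)}$ in the same way, by uniqueness of the projection. It therefore permutes $G_m$ and $v$, and leaves $\widehat{\mathcal M}$ and $\Gamma$ unchanged. Consequently,
$$\mathbb E\int_{\widehat A_m}(\tilde b-b)^2d\mu=\mathbb E\big[(v_1-b(X_0))^2\mathbf 1_{1\in G_m}\big]=\frac1N\mathbb E|v-b|_m^2,$$
and likewise $\mathbb E\mu(\mathcal X\setminus\widehat A_m)=\mathbb E(N-|G_m|)/N$. We conclude by (17), Proposition 1 and $N\ge n/8$.

**Proof of (11).** Consider any test family. On the $\mathcal F$-measurable event $\{\widehat M\ge m\}$, we have $|v-b|_0=|v-b|_m$. On its complement, we use (17) at level $0$ with $t=0$. This gives
$$\mathbb E|v-b|_0^2\le\mathbb E|v-b|_m^2+C\sum_{i=0}^n\mathbb E\big[b^2(X_i)\,\mathbb P(\widehat M<m|X_i)\big]+CnV_n(0).$$
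By (17) and Proposition 2,

$$\frac1N\mathbb E|v-b|_0^2\le C\Big(\mathcal R_n(m)+\|b\|_\mu^2\,m\,e^{-n/(60K(m))}\Big). \tag{21}$$

For $\mathbf z=\mathbf Z$, the left-hand side equals $\mathbb E\|\tilde b-b\|_\mu^2$.

**Proof of (13).** By the Cauchy–Schwarz inequality,
$$\mathbb E\int|\tilde b-b|\,d\mu\le\Big(\mathbb E\int_{\widehat A_m}(\tilde b-b)^2d\mu\Big)^{1/2}+\Big(\mathbb E\|\tilde b-b\|_\mu^2\ \mathbb E\mu(\mathcal X\setminus\widehat A_m)\Big)^{1/2}.$$
Apply (12) at levels $m$ and $0$, and note that $\mathcal R_n(0)\,m/n\le\|b\|_\mu^2\,m/n+V_n(m)$. □

### 6.8 Proof of Proposition 6

Suppose that $b_0$ and $b_1$ coincide outside a set $B$. On the event that no $X_i$ falls in $B$, they produce the same observations. The two risks of $T$ therefore add up to at least $\frac12\|b_0-b_1\|_\mu^2(1-\mu(B))^n$.

For (i), take the functions $\pm\rho\sqrt K\varphi_0$ and use $1-1/K\ge e^{-2/K}$. For (iii), take $\varphi_0$ and $\varphi_1$ and use $(1-1/n)^n\ge1/4$.

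For (ii), give $b$ independent uniform values $\pm h$ on the $m$ cells. Let $O$ be the union of those cells that contain no observation, so that $\mathbb E\mu(O)\ge m/(4n)$. Given the data, the signs on $O$ remain uniform. Hence
$$\mathbb E\int_{\widehat A}(T-b)^2d\mu\ge h^2\,\mathbb E\mu(\widehat A\cap O).$$
The left-hand side is bounded in $h$, so $\mathbb E\mu(\widehat A\cap O)\to0$ as $h\to+\infty$. The claim follows.

For (iv), let $\varepsilon_1=\pm\sqrt{3\kappa n}$ with probability $1/(6\kappa n)$ each, and $\varepsilon_1=0$ otherwise. With probability at least $2/(9\kappa)$, exactly one error is nonzero. Independently, by the scalar Chernoff bounds, the following holds with probability tending to one: for all dyadic $m\le\mathfrak dn/\log n$, every cell contains between $n/(2m)$ and $3n/(2m)$ points.

We work on these two events. Then $\|\widehat\Psi_m^{-1}\|_{\rm op}\le2$ for these $m$, so (2) admits a dyadic dimension $M\ge\mathfrak dn/(8\log n)$. The quantity $\|\check b_M\|_n^2$ equals $3\kappa$ divided by the number of points in the cell of the nonzero error, so it is at least $2\kappa M/n$. The criterion at $M$ is thus at most $-\kappa M/n$, which forces $\|\check b_{\check m}\|_n^2\ge\kappa M/n$. Finally,
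$$\|\check b_{\check m}\|_\mu^2\ge\frac23\|\check b_{\check m}\|_n^2\ge\frac{\kappa\,\mathfrak d}{12\log n},$$
and taking expectations gives the result. □
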